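\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Iterated spectral thresholding: Pauli tomography of arbitrary states from nearly $2^k$ samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multiple ions tomography, a state of dimension $d=2^k$ is estimated from $N$ samples by measuring each of the $k$ ions in a Pauli basis. The known error bounds for mixed states are informative only when $N$ exceeds $3^k$, whereas about $d$ samples suffice if entangled bases can be measured. We show that this exponential gap can be closed by changing the estimator alone. From uniformly random Pauli settings, and with no assumption on the rank, we estimate every state with mean square Frobenius error $\sqrt{d/N}$, up to logarithmic factors in $d$, for $d\le N\le d^{6/5}$. No sequence of measurements on individual samples has a better rate, even if the bases are entangled and chosen adaptively. Up to the same factors, all eigenvalues are recovered to within $\sqrt{d/N}$, and a state of rank $r\le d^{1/11}$ is estimated to a fixed trace-norm accuracy from the optimal number $dr^2$ of samples. For larger sample sizes we prove the rate $(d/N)^{1/\log_2 7}$, which improves on the known bounds up to $N=d^3$. The estimator can be computed in time polynomial in $d$. It uses linear statistics whose bias is a positive matrix to eliminate the directions on which the state is small, and then thresholds the least squares estimator on the remaining subspace.
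\end{abstract}

\section{Introduction}

The statistical cost of quantum state estimation is now well understood when the experimenter is free to choose the measurement \cite{Haah,OW,GKKT,NZ}. Much less is known about the measurement which is commonly used in the lab. In multiple ions tomography (MIT) \cite{Haffner}, each of $k$ two-level systems is measured in one of the three Pauli bases. This is repeated on $N$ identically prepared samples, with varying bases, and the task is to reconstruct the joint state $\rho$, a density matrix of size $d=2^k$.

Prepared states usually have a few significant eigenvalues and a tail of small ones about which little can be assumed. Butucea, Gu\c{t}\u{a} and Kypraios \cite{BGK}, following \cite{Alquier}, proposed to handle them by \emph{spectral thresholding}: compute the least squares estimator (LSE), and discard its eigenvalues below a noise level $\nu$. The basic question is how small $\nu$ can be. With random entangled bases one can take $\nu\approx\sqrt{d/N}$ \cite{GKKT}. The arXiv version of \cite{BGK} states the same level for MIT, but the LSE does not reach it. Indeed, at $\rho=\one/d$ its mean square Frobenius error is $(5^k-1/d)/N$, so its mean square operator-norm error is at least of order $(5/2)^k/N$. The level established in \cite{GKKT} is $\nu\approx\sqrt{3^k/N}$. For a general state, the known bounds therefore read
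\begin{equation}\label{eq.known}
\E\|\widehat\rho-\rho\|_2^2\le C\min\left\{\sqrt{\frac{k3^k}{N}},\ \frac{5^k}{N}\right\},
\end{equation}
and they say nothing when $N<3^k$.

The goal of this paper is to show that the noise level $\sqrt{d/N}$ is nevertheless attainable with Pauli measurements, for \emph{every} state. We construct a density matrix $\widehat\rho^{(phys)}$ such that
\begin{equation}\label{eq.main}
\sup_\rho\ \E_\rho\|\widehat\rho^{(phys)}-\rho\|_2^2\le Ck^7\sqrt{\frac dN},\qquad d\le N\le d^{6/5},
\end{equation}
where the supremum is over all states (Theorem \ref{th.main}). The eigenvalues are estimated uniformly to the accuracy on the right side of \eqref{eq.main}, and this is also the threshold above which the rank is correctly selected. For larger $N$ the same results hold with the exponent $1/2$ replaced by $1/\log_27\approx0.356$. This is exponentially better than \eqref{eq.known} up to $N=d^3$.

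The rate in \eqref{eq.main} is optimal up to the factor $k^7$, and not only for MIT. It cannot be improved by any protocol which measures the samples one at a time, even with adaptively chosen entangled bases (Theorem \ref{th.lower}). In this range, entangling the ions before the read-out gains at most a logarithmic factor in the minimax Frobenius risk. This contrasts with the estimation of full rank states in trace norm, where measuring the ions separately raises the cost from $8^k$ to about $10^k$ samples \cite{Yu,ADLY}.

The method rests on the observation that an unbiased estimator is not needed in order to show that $\rho$ is \emph{small} in some direction. Any statistic whose mean dominates $\rho$ in the matrix order will do. We call such a statistic a \emph{majorant}. We construct majorants which are no noisier than the LSE for entangled bases, up to logarithmic factors, and whose bias is exponentially small in most directions (Proposition \ref{prop.filter}). With the help of an entropic uncertainty relation, we then adapt them to an arbitrary subspace without losing either property (Proposition \ref{prop.local}). This allows us to eliminate directions repeatedly, until a subspace of small dimension remains. On that subspace the LSE is accurate, and ordinary thresholding finishes the job.

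The closest earlier result is due to Grewal, Gupta, He, Sen and Singhal \cite{Grewal}. They showed that a \emph{pure} state can be estimated at the rate $d/N$, up to logarithms, from a specially designed set of Pauli settings. Like them, we use the conditional states obtained by measuring some of the ions. Their reconstruction glues together conditional state vectors and relies on exact purity. For mixed states we know of no published guarantee below $3^k$ samples which holds for all states of a given rank $r\geq2$; the optimal rates in \cite{ChoKim,Zhao} use entangling circuits. Several of our tools are borrowed. The simplest majorant is the pinching inequality \cite{Hayashi}, and our way of improving it is in the spirit of the weight enumerator method for quantum codes \cite{SL}. The uncertainty relation is that of \cite{Berta}, and the iteration is a form of matrix multiplicative weights \cite{TRW,AK}.

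Section \ref{sec.model} fixes the statistical model. Section \ref{sec.linear} studies the LSE and its biased relatives. Section \ref{sec.est} defines the estimators and proves the upper bounds, and section \ref{sec.lower} gives the matching lower bounds. The proofs of the propositions and lemmas are collected in the Appendix.

\section{Multiple ions tomography}\label{sec.model}

Throughout, $k\ge3$, and $C,c$ denote positive absolute constants. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. Inequalities between matrices refer to the positive semidefinite order. The eigenvalues of $\rho$ are $\lambda_1\ge\dots\ge\lambda_d$.

Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices and $\sigma_0=\one$. The \emph{record} of one ion is a pair $x=(s,o)$ consisting of a setting $s\in\{1,2,3\}$ and an outcome $o=\pm1$, and we put $P_x=(\one+o\sigma_s)/2$. A record of $u$ ions is a string $x=(x_1,\dots,x_u)$, with the one-dimensional projection
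$$
P_x=P_{x_1}\otimes\dots\otimes P_{x_u}=|e_x\rangle\langle e_x|.
$$
Note that $3^{-u}\sum_xP_x=\one$. If the settings are uniformly random, the record $X$ of a $k$ ions state has distribution
\begin{equation}\label{eq.model}
\mathbb P_\rho(X=x)=3^{-k}\Tr(\rho P_x).
\end{equation}
The data consist of $N$ independent records. This model makes sense also when $N<3^k$.

In the design of \cite{Haffner,BGK}, every setting is measured $n$ times. Such data can be converted to the model \eqref{eq.model}. Draw $N=\lfloor n3^k/6\rfloor$ independent uniform settings, and assign to each an unused outcome obtained with that setting. The probability of running out of outcomes is at most $3^k\binom Nn3^{-kn}\le3^k2^{-n}$, which is below $\varepsilon$ once $n\ge2k+\log_2(1/\varepsilon)$.

We treat two regimes together, each with its own rate $\nu_0$:
\begin{itemize}
\item[(A)] $d\le N\le d^{6/5}$ and $\nu_0=(d/N)^{1/2}$;
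\item[(B)] $d\le N\le14^k$ and $\nu_0=(d/N)^{1/\log_27}$.
\end{itemize}
In both we set
\begin{equation}\label{eq.V}
V:=N\nu_0^2,\qquad D_0:=(4/7)^kV.
\end{equation}
In regime (A) we have $V=d$ and $\nu_0\ge d^{-1/10}$. In regime (B) we have $\nu_0=2^{-\ell}$ and $V=d\,(7/4)^\ell$ for some $0\le\ell\le k$.

\section{Linear estimators with positive bias}\label{sec.linear}

In this section we work with $u\ge1$ ions, since the results will be applied to subsets of the ions. The LSE is the average over the data of the matrices
$$
L(x)=\bigotimes_{i=1}^u(3P_{x_i}-\one),
$$
see \cite{GKKT,HKP}. They satisfy $\E_\rho L(X)=\rho$, $\|L(x)\|=2^u$ and $\|L(x)\|_2^2=5^u$. Although the total variance is large, the next bound shows that the LSE is accurate on every subspace of small dimension.

\begin{prop}\label{prop.ls}
For every state $\rho$ of $u$ ions and all matrices $\alpha,\beta\ge0$,
$$
\E_\rho\Tr\big(\alpha L(X)\beta L(X)\big)\le(7/4)^u\,\Tr\alpha\,\Tr\beta .
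$$
\end{prop}
\emph{Proof.} See Appendix \ref{app.ls}.

\medskip
A function $M$ from records to Hermitian matrices is a \emph{majorant of mass at most $\Gamma$} if
$$
\E_\rho M(X)\ge\rho\qquad\text{and}\qquad\Tr\E_\rho M(X)\le\Gamma\qquad\text{for every state }\rho.
$$
To find examples, consider the polynomial family
$$
M_\theta(x)=\bigotimes_{i=1}^u\big(2P_{x_i}-(1-\theta)(\one-P_{x_i})\big),\qquad\theta\in\mathbb C.
$$
For a $2\times2$ matrix $\omega$ we have $\sum_x\Tr(\omega P_x)P_x=\omega+\Tr(\omega)\one$ and $\sum_{s=1}^3\sigma_s\omega\sigma_s=2\Tr(\omega)\one-\omega$. Hence, for one ion,
$\frac13\sum_x\Tr(\omega P_x)M_\theta(x)=\omega+\frac\theta3\sum_{s=1}^3\sigma_s\omega\sigma_s$. Taking tensor products gives
\begin{equation}\label{eq.family}
\E_\rho M_\theta(X)=\sum_{\mathbf b\in\{0,1,2,3\}^u}(\theta/3)^{|\mathbf b|}\,\sigma_{\mathbf b}\,\rho\,\sigma_{\mathbf b},
\qquad
\|M_\theta(x)\|_2^2=\big(4+|1-\theta|^2\big)^u,
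\end{equation}
where $\sigma_{\mathbf b}=\sigma_{b_1}\otimes\dots\otimes\sigma_{b_u}$ and $|\mathbf b|$ counts the non-zero entries of $\mathbf b$.

At $\theta=0$ we recover $L$, with mass one and square norm $5^u$. At $\theta=1$ the square norm drops to the desired value $4^u$, but the mass is $2^u$, so the bias is of order one in an average direction. For $\theta$ in between, the square norm is exponentially larger than $4^u$. An average over \emph{complex} $\theta$ reduces the mass exponentially at almost no cost in norm.

\begin{prop}\label{prop.filter}
For every $u\geq 1$ there is a majorant $M_*$ of mass at most $4\sqrt u\,(1.44)^u$ such that $\|M_*(x)\|_2\le4\sqrt u\,2^u$ for all $x$.
\end{prop}
\emph{Proof.} See Appendix \ref{app.filter}.

\section{The iterated thresholding estimator}\label{sec.est}

We first adapt the majorants to a given subspace. We then use them to find a small subspace outside of which $\rho$ is below the noise level, and finally we estimate $\rho$ on that subspace.

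\subsection{Majorants adapted to a subspace}

Suppose that the search has been narrowed to the range of a projection $\Pi$ of rank $D$. The bias and the variance of a majorant may be concentrated on exactly this subspace, so we need a new statistic for which both are small \emph{per dimension of $\Pi$}. We obtain it by applying a majorant to a subset $U$ of the ions only, and using the records of the other ions to reweight the sample.

For a matrix $\tau\ge0$ and a record $y$ of the ions outside $U$, let $\tau_y=\langle e_y|\tau|e_y\rangle$. This is a positive matrix acting on the ions in $U$. If $\tau$ is a state and $|U|=u$, put $p_y=\Tr\tau_y$ and
$$
H_U(\tau)=3^{-(k-u)}\sum_{y:\,p_y>0}p_y\,S(\tau_y/p_y),
$$
where $S$ is the von Neumann entropy in bits. We want the conditional states of $\tau=\Pi/D$ to be as mixed as possible. The following lemma shows that they need inherit only a fraction of the entropy deficit of $\tau$.

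\begin{lem}\label{lem.entropy}
Let $\tau$ be a state of $k$ ions with $S(\tau)=k-J$. For each $1\le u\le k$ there is a set $U$ of $u$ ions such that
$$
u-H_U(\tau)\le\frac{2u}{k+u}\,J .
$$
\end{lem}
\emph{Proof.} See Appendix \ref{app.entropy}.

\medskip
For $u\le k/3$ the fraction is at most $1/2$, which is exactly what is needed. A deficit of $J/2$ will multiply the variance by $2^J$, while the restriction to $\Pi$ multiplies it by $D/d=2^{-J}$. This leads to the key technical result.

\begin{prop}\label{prop.local}
In either regime, let $\Pi$ be a projection of rank $D\ge D_0$. One can construct a matrix $B$, and a function $Z$ from records to Hermitian operators on the range of $\Pi$, such that for every state $\rho$:
\begin{itemize}
\item[(i)] $0\le B\le\one$ and $\Tr(\Pi B)\ge D/k$;
\item[(ii)] $\E_\rho Z(X)\ge\Pi B\rho B\Pi$;
\item[(iii)] $\Tr\E_\rho Z(X)\le30\sqrt k\,\nu_0D$;
\item[(iv)] $\E_\rho\Tr Z(X)^2\le vD$ and $\|Z(x)\|\le v$ for all $x$, where $v:=400kV$.
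\end{itemize}
\end{prop}
\emph{Proof.} See Appendix \ref{app.local}.

\medskip
Property (iv) controls only the trace of the variance, so some directions may still be very noisy. Adding the empirical second moment gives an upper confidence bound which is valid in all directions and small in most of them.

\begin{lem}\label{lem.conc}
Let $Z_1,\dots,Z_m$ be independent, identically distributed $D\times D$ Hermitian matrices with mean $A$, such that $\|Z_i\|\le v$ and $\E\Tr Z_i^2\le vD$. For $0<\eta\le1/2$ let
\begin{equation}\label{eq.Ahat}
\widehat A=\frac1m\sum_{i=1}^m\Big(Z_i+\frac\eta vZ_i^2\Big)+\eta\one .
\end{equation}
With probability at least $1-(D+1)e^{-m\eta^2/v}$ we have $A\le\widehat A$ and $\Tr\widehat A\le\Tr A+6\eta D$.
\end{lem}
\emph{Proof.} See Appendix \ref{app.conc}.

\subsection{The signal subspace}

Fix $\varepsilon\in(0,1)$ and define
$$
R=16k^4,\qquad m=\Big\lfloor\frac N{R+1}\Big\rfloor,\qquad
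\eta=\sqrt{\frac vm\log\frac{4dR}\varepsilon},\qquad\nu=\nu(\varepsilon)=(R+1)\eta .
$$
We assume that $N>R$ and $\nu\le1$, as otherwise the bounds below carry no information. By \eqref{eq.V},
\begin{equation}\label{eq.nu}
\eta\ge30\sqrt k\,\nu_0,\qquad\nu(\varepsilon)\le Ck^{13/2}\sqrt{\log(2d/\varepsilon)}\;\nu_0 .
\end{equation}

Split the data into $R+1$ batches of $m$ records. The algorithm builds a matrix $G\ge0$ which is large in the directions that have been eliminated. Start with $G=0$, and for $t=1,\dots,R$ do the following.
\begin{enumerate}
\item If $\Tr e^{-G}\le kD_0$, stop.
\item Let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $e^{-G}$. Choose $D$ to maximise $D\mu_D$, and let $\Pi$ project onto the first $D$ eigenvectors.
\item Construct $B$ and $Z$ as in Proposition \ref{prop.local}. Compute $\widehat A$ from batch $t$ by \eqref{eq.Ahat}. If $\widehat A$ has a negative eigenvalue, stop.
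\item Replace $G$ by $G+W$, where $W=\eta\,B\Pi(\widehat A+\eta\one)^{-1}\Pi B$ and the inverse is taken on the range of $\Pi$.
\end{enumerate}
The output $\widehat\Pi$ is the spectral projection of the final $G$ for the interval $[0,1)$. The set $U$ of Lemma \ref{lem.entropy} can be found by trying at most $d$ subsets, each with at most $6^k$ conditional states. All other steps are explicit matrix operations, so the running time is polynomial in $d$.

\begin{theorem}\label{th.subspace}
In either regime and for every state $\rho$, with probability at least $1-\varepsilon/2$,
$$
\rank\widehat\Pi\le3kD_0\qquad\text{and}\qquad
\big\|(\one-\widehat\Pi)\,\rho\,(\one-\widehat\Pi)\big\|\le R\eta .
$$
\end{theorem}

\begin{proof}
Write $\Phi=\Tr e^{-G}$. In step 2 we have $\mu_j\le D\mu_D/j$ for all $j$, and $\sum_{j\le d}1/j\le k$. Therefore
\begin{equation}\label{eq.flat}
D\ge D\mu_D\ge\Phi/k>D_0,
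\end{equation}
so Proposition \ref{prop.local} applies. The function $Z$ depends only on earlier batches. We apply Lemma \ref{lem.conc} conditionally on these, and use (ii), (iii) and \eqref{eq.nu}. Outside an event of probability $R(d+1)e^{-m\eta^2/v}\le\varepsilon/2$, every round which is carried out satisfies
\begin{equation}\label{eq.good}
0\le\Pi B\rho B\Pi\le\widehat A,\qquad\Tr(\widehat A+\eta\one)\le8\eta D .
\end{equation}
Assume this from now on, and put $T=\widehat A+\eta\one$.

The update $W$ has three properties. Firstly, $0\le W\le B\Pi B\le\one$. Secondly,
\begin{equation}\label{eq.cert}
\|\rho^{1/2}W\rho^{1/2}\|=\eta\,\|T^{-1/2}\,\Pi B\rho B\Pi\,T^{-1/2}\|\le\eta .
\end{equation}
Thirdly, with $B_0=\Pi B\Pi$, the Cauchy--Schwarz inequality, (i) and \eqref{eq.good} give
$$
\Tr(\Pi W)=\eta\Tr(B_0T^{-1}B_0)\ge\eta\,\frac{(\Tr B_0)^2}{\Tr T}\ge\frac D{8k^2}.
$$
Now $e^{-W}\le\one-W/2$ and $e^{-G}\ge\mu_D\Pi$. By the Golden--Thompson inequality and \eqref{eq.flat},
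$$
\Tr e^{-G-W}\le\Phi-\tfrac12\Tr(e^{-G}W)\le\Phi-\frac{D\mu_D}{16k^2}\le\Big(1-\frac1{16k^3}\Big)\Phi .
$$
If all $R$ rounds are carried out, then $\Phi\le de^{-k}<1$ at the end. In every case, the final $G$ thus satisfies $\Phi\le kD_0$, and $\rank\widehat\Pi\le e\Phi\le3kD_0$.

Finally, $\one-\widehat\Pi\le G$, and $G$ is a sum of at most $R$ updates. By \eqref{eq.cert},
$$
\|(\one-\widehat\Pi)\rho(\one-\widehat\Pi)\|=\|\rho^{1/2}(\one-\widehat\Pi)\rho^{1/2}\|\le\|\rho^{1/2}G\rho^{1/2}\|\le R\eta .
$$
\end{proof}

\subsection{Threshold and physical estimators}

Let $\widehat\rho^{(ls)}$ be the LSE computed from the last batch. We compress it to the signal subspace, diagonalise it, and keep the eigenvalues above $\nu$:
$$
\widetilde\rho:=\widehat\Pi\,\widehat\rho^{(ls)}\widehat\Pi=\sum_{j=1}^d\widetilde\lambda_j|\widehat\psi_j\rangle\langle\widehat\psi_j|
\quad\longrightarrow\quad
\widehat\rho^{(thr)}:=\sum_{\widetilde\lambda_j>\nu}\widetilde\lambda_j|\widehat\psi_j\rangle\langle\widehat\psi_j| .
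$$
Here $\widetilde\lambda_1\ge\dots\ge\widetilde\lambda_d$, and we write $\widehat\lambda_j$ for the thresholded values. The physical estimator $\widehat\rho^{(phys)}$ is the density matrix closest to $\widehat\rho^{(thr)}$ in Frobenius norm. The following is our main result.

\begin{theorem}\label{th.main}
In either regime and for every state $\rho$, the following hold together with probability at least $1-\varepsilon$.
\begin{itemize}
\item[(a)] $\|\widehat\rho^{(phys)}-\rho\|_2^2\le\|\widehat\rho^{(thr)}-\rho\|_2^2\le8\nu$.
\item[(b)] For all $j$, $|\widehat\lambda_j-\lambda_j|\le2\nu$ and $\langle\widehat\psi_j|\rho|\widehat\psi_j\rangle\ge\lambda_j-2\nu$.
\item[(c)] $\rank\widehat\rho^{(thr)}\le\rank\rho$, with equality if all non-zero eigenvalues of $\rho$ exceed $2\nu$.
\end{itemize}
Moreover, with the choice $\varepsilon=1/d$,
\begin{equation}\label{eq.risk}
\sup_\rho\ \E_\rho\|\widehat\rho^{(phys)}-\rho\|_2^2\le Ck^7\cdot
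\begin{cases}(d/N)^{1/2},&d\le N\le d^{6/5},\\[1mm](d/N)^{1/\log_27},&d\le N\le14^k.\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
Condition on the first $R$ batches, and assume the conclusions of Theorem \ref{th.subspace}. Let $\rho'=\widehat\Pi\rho\widehat\Pi$. Proposition \ref{prop.ls}, with $\beta=\widehat\Pi$ and $\alpha$ of rank one, gives
$$
\big\|\E_\rho(\widehat\Pi L(X)\widehat\Pi)^2\big\|\le(7/4)^k\cdot3kD_0=3kV .
$$
Also $\|\widehat\Pi L(x)\widehat\Pi-\rho'\|\le d+1\le2V$. By the matrix Bernstein inequality \cite{Tropp},
$$
\mathbb P_\rho\big(\|\widetilde\rho-\rho'\|>\eta\big)\le2d\exp\Big(-\frac{m\eta^2/2}{3kV+2V\eta/3}\Big)\le2d\,e^{-m\eta^2/v}\le\frac\varepsilon2 .
$$
We may thus assume that $\|\widetilde\rho-\rho'\|\le\eta$.

In the decomposition $\rho=\rho^{1/2}\widehat\Pi\rho^{1/2}+\rho^{1/2}(\one-\widehat\Pi)\rho^{1/2}$, the first term has the same spectrum as $\rho'$. The second is positive, with norm at most $R\eta$. Weyl's inequality then gives
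\begin{equation}\label{eq.weyl}
\lambda_j-\nu\le\widetilde\lambda_j\le\lambda_j+\eta .
\end{equation}
If the index $j$ is discarded, then $\lambda_j\le2\nu$ and (b) is clear. If it is kept, then $|\widehat\lambda_j-\lambda_j|\le\nu$ and $\widehat\psi_j$ lies in the range of $\widehat\Pi$, so that $\langle\widehat\psi_j|\rho|\widehat\psi_j\rangle\ge\widetilde\lambda_j-\eta\ge\lambda_j-2\nu$. This proves (b). Since $\nu\ge2\eta$, a kept index also satisfies $0<\widetilde\lambda_j\le2\lambda_j$. Together with \eqref{eq.weyl} this proves (c), and it shows that $\Tr\widehat\rho^{(thr)}\le2$.

The discarded eigenvalues lie in $[-\eta,\nu]$, so $\|\widehat\rho^{(thr)}-\rho'\|\le2\nu$. Hence
$$
\|\widehat\rho^{(thr)}-\rho'\|_2^2\le\|\widehat\rho^{(thr)}-\rho'\|\,\|\widehat\rho^{(thr)}-\rho'\|_1\le6\nu .
$$
On the other hand,
$$
\|\rho-\rho'\|_2^2\le2\|\rho(\one-\widehat\Pi)\|_2^2\le2\|\rho^{1/2}\|_2^2\,\|\rho^{1/2}(\one-\widehat\Pi)\|^2\le2\nu .
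$$
The two differences are orthogonal, so their square norms add. Projecting onto the convex set of states does not increase the distance to $\rho$, and (a) follows.

Two states are at square distance at most 2. For $\varepsilon=1/d$ the risk is therefore at most $8\nu+2/d$, which is at most $Ck^7\nu_0$ by \eqref{eq.nu}. In the excluded cases $N\le R$ or $\nu>1$ we have $Ck^7\nu_0\ge2$ for a suitable $C$, and any fixed state satisfies \eqref{eq.risk}.
\end{proof}

Part (a) gives a confidence ball which is valid for all states. Part (b) with $j=1$ shows that $O(k^{14}d/\delta^2)$ samples suffice to find a pure state whose fidelity with $\rho$ is within $\delta$ of the best possible, as long as this number is at most $d^{6/5}$. No spectral gap is needed. In the design with $n\ge3k$ repetitions of each setting, and $n3^k\le14^k$, regime (B) gives a mean square error of at most $Ck^7(0.87)^kn^{-0.35}$. This is exponentially small in $k$, while the first term of \eqref{eq.known} is $\sqrt{k/n}$.

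The estimator does not use the rank, but it adapts to exactly or approximately low rank states. For positive matrices, let $d_B(\alpha,\beta)$ be the Bures distance, that is, the minimum of $\|a-b\|_2$ over square matrices with $aa^*=\alpha$ and $bb^*=\beta$.

\begin{corollary}\label{cor.rank}
On the event of Theorem \ref{th.main}, for every $r$,
$$
\|\widehat\rho^{(phys)}-\rho\|_1\le6\sqrt{r\nu}+2\sum_{j>r}\lambda_j .
$$
If $\rank\rho\le r$, then also $d_B(\widehat\rho^{(thr)},\rho)^2\le9r\nu$.
\end{corollary}
\emph{Proof.} See Appendix \ref{app.cor}.

\medskip
A state of rank $r$ can thus be estimated to trace-norm or Bures distance $\delta$ from $O(k^{14}dr^2/\delta^4)$ samples, provided this number is at most $d^{6/5}$. The trace-norm bound of \cite{GKKT} requires $k3^kr^2/\delta^2$ samples. For small fixed $\delta$, our bound matches the order $dr^2$ needed by arbitrary measurements on individual samples \cite{Haah,LN,NZ}.

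\section{Lower bounds}\label{sec.lower}

A \emph{single-sample protocol} measures the $N$ samples one after another. Each measurement may be an arbitrary POVM on $\mathbb C^d$, chosen according to the earlier outcomes. The first part of the next theorem follows directly from a known lower bound. The second part shows that for MIT our rate is sharp even in the weaker operator norm.

\begin{theorem}\label{th.lower}
(a) For $d\le N\le cd^3$, every single-sample protocol and every estimator satisfy
$$
\sup_\rho\ \E_\rho\|\widehat\rho-\rho\|_2^2\ge c\sqrt{d/N}.
$$
(b) For $d\le N\le d^{6/5}$, every estimator in the model \eqref{eq.model} satisfies
$$
\sup_\rho\ \E_\rho\|\widehat\rho-\rho\|^2\ge c\sqrt{d/N}.
$$
\end{theorem}

\begin{proof}
(a) We use \cite[Theorem 1.1]{NZ}; see \cite{Haah,LN} for non-adaptive protocols. It provides constants $c_0,\delta_0>0$ with the following property. If $1\le r\le d$, and a single-sample protocol outputs a state with $\mathbb P_\rho(\|\widehat\rho-\rho\|_1\le\delta_0)\ge2/3$ for all $\rho$ of rank at most $r$, then $N\ge c_0dr^2$.

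By projecting, we may assume that $\widehat\rho$ is a state. Take $r=\lfloor\sqrt{N/(c_0d)}\rfloor+1$, which is at most $d$ if $N<c_0d^3$. Since $N<c_0dr^2$, there is a state of rank at most $r$ for which $\|\widehat\rho-\rho\|_1>\delta_0$ with probability above $1/3$. By \eqref{eq.trace} below, $\|\widehat\rho-\rho\|_1^2\le4r\|\widehat\rho-\rho\|_2^2$. The risk is therefore at least $\delta_0^2/(12r)$.

(b) Let $|0\rangle,\dots,|d-1\rangle$ be the product eigenbasis of $\sigma_3$, and $h=\frac1{400}\sqrt{d/N}$. For uniformly random signs $\xi\in\{\pm1\}^{d-1}$ put
$$
|\phi_\xi\rangle=\frac1{\sqrt{d-1}}\sum_{a=1}^{d-1}\xi_a|a\rangle,\qquad
|\psi_\xi\rangle=\sqrt{1-h}\,|0\rangle+\sqrt h\,|\phi_\xi\rangle,\qquad
\rho_\xi=\frac12|\psi_\xi\rangle\langle\psi_\xi|+\frac\one{2d}.
$$
Fix a record $x$, and let $\alpha_x=|\langle e_x|0\rangle|^2$ and $w=\langle e_x|\phi_\xi\rangle$. Then $\E|w|^2\le2/d$ and $\E|w|^4\le3(\E|w|^2)^2\le12/d^2$. As a function of $\xi$, the number $\Tr(\rho_\xi P_x)$ thus has variance at most $4h\alpha_x/d+6h^2/d^2$. Its mean is at least
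$$
\frac{\alpha_x}4+\frac1{2d}\ge\frac12\max\Big\{\sqrt{\alpha_x/d},\ \frac1d\Big\}.
$$
Bounding relative entropy by the $\chi^2$ divergence, the mutual information (in nats) between $\xi$ and one record is at most
$$
3^{-k}\sum_x\Big(8h\sqrt{\alpha_x/d}+\frac{12h^2}d\Big)=8h\Big(\frac{2+2^{-1/2}}3\Big)^k+12h^2 .
$$
Since $((2+2^{-1/2})/3)^k\le d^{-1/10}\le\sqrt{d/N}$, the $N$ records carry at most $d/20\le(d-1)/10$ nats about $\xi$. The signs are independent, so by Fano's inequality any estimator $\widehat\xi$ gets at least a quarter of them wrong on average.

If $\xi$ and $\xi'$ differ in a fraction $f$ of the coordinates, then the first column of $\rho_\xi-\rho_{\xi'}$ shows that $\|\rho_\xi-\rho_{\xi'}\|^2\ge h(1-h)f\ge hf/2$. Choose $\widehat\xi$ so that $\rho_{\widehat\xi}$ is closest to $\widehat\rho$ in operator norm. Then $\|\widehat\rho-\rho_\xi\|\ge\frac12\|\rho_{\widehat\xi}-\rho_\xi\|$, and the average risk is at least $h/32$.
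\end{proof}

By part (b), the noise level $\sqrt{d/N}$ of Theorem \ref{th.main} could not have been derived in the usual way, from an operator-norm bound of the same size. No estimator satisfies such a bound throughout regime (A). Our proof controls the two diagonal blocks defined by $\widehat\Pi$ at the level $\nu$, and allows an error of order $\sqrt\nu$ in the off-diagonal block.

\section{Conclusions and outlook}

For $d\le N\le d^{6/5}$, the minimax risk of Pauli tomography over all states is $\sqrt{d/N}$ up to logarithmic factors, for both the square Frobenius and the square operator norm. In the Frobenius norm this is also the best rate of any single-sample protocol. In particular, the number of samples at which the significant part of a mixed state becomes visible grows as $2^k$, up to powers of $k$, rather than as $3^k$.

We have not determined the rate for $N>d^{6/5}$, which includes the designs that measure all $3^k$ settings. There, a gap remains between the exponents $1/\log_27$ and $1/2$. The value $6/5$ is unlikely to be optimal, but some restriction is necessary. By \cite{ADLY}, the trace-norm error remains of order one for $N=c\,10^k/\sqrt k$. The Frobenius risk is then at least $c/d$, which is exponentially larger than $\sqrt{d/N}$. It would be interesting to locate the sample size at which Pauli measurements stop being optimal.

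The factor $k^7$ and the constants come mostly from the sample splitting and the small steps of the iteration. They make our bounds uninformative for the system sizes at which tomography is currently performed, and we have not tested the method numerically. Finding a practical version, perhaps with thresholds tuned by cross-validation as in \cite{BGK}, is another open problem.

\section{Appendix}

\subsection{Proof of Proposition \ref{prop.ls}}\label{app.ls}

Let $F_{ij}$ exchange the factors $i$ and $j$ of $(\mathbb C^2)^{\otimes3}$. The expectation in the proposition equals $\Tr[(\rho\otimes\alpha\otimes\beta)\,T^{\otimes u}]$, with the tensor factors grouped ion by ion, where
$$
T=\Big(\frac13\sum_xP_x\otimes(3P_x-\one)\otimes(3P_x-\one)\Big)F_{23}.
$$
Insert $P_x=(\one+o\sigma_s)/2$. The terms odd in $o$ cancel, and $\sum_{s=1}^3\sigma_s\otimes\sigma_s=2F-\one$, so the bracket equals $\frac12(F_{12}+F_{13}+3F_{23})-\one$. On three qubits $F_{12}+F_{13}+F_{23}=3P_{\rm sym}$, where $P_{\rm sym}$ projects onto the symmetric subspace. Since $P_{\rm sym}\le(\one+F_{23})/2$, we obtain
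$$
0\le T=\tfrac32P_{\rm sym}+\one-F_{23}\le\tfrac74\one-\tfrac14F_{23}.
$$
Inequalities between positive matrices are preserved by tensor powers. The expectation is therefore at most
$$
\Tr\Big[(\alpha\otimes\beta)\big(\tfrac74\one-\tfrac14F\big)^{\otimes u}\Big]
=\Tr\Big[(\alpha\otimes\beta^{\mathsf T})\big(\tfrac74\one-\tfrac12\Omega\big)^{\otimes u}\Big].
$$
Here we used that the partial transpose of $F$ is $2\Omega$, with $\Omega$ the projection onto a maximally entangled vector. The claim follows because $\alpha\otimes\beta^{\mathsf T}\ge0$ and $\|\frac74\one-\frac12\Omega\|=\frac74$. \qed

\subsection{Proof of Proposition \ref{prop.filter}}\label{app.filter}

Let $q=3-2\sqrt2$, so that $(1-q)^2=4q$, and let
$$
g(\theta)=\Big(\frac{1-q}{1-q\theta}\Big)^u=\sum_{i\ge0}\pi_i\theta^i .
$$
The coefficients $\pi_i$ form a negative binomial distribution with variance $uq/(1-q)^2=u/4$. Let $a$ be a mode of this distribution. By Chebyshev's inequality, at most $2\sqrt u+1$ integers carry probability at least $3/4$, so $\pi_a\ge1/(4\sqrt u)$. Since $\pi_i/\pi_{i-1}=q(u+i-1)/i$, we also have $a\le uq/(1-q)\le0.208\,u$.

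Write $[\theta^a]$ for the coefficient of $\theta^a$ in a power series, and define the Hermitian matrix
$$
M_*(x)=\pi_a^{-1}\,[\theta^a]\ g(\theta)M_\theta(x).
$$

\emph{Mean.} By \eqref{eq.family},
$$
\E_\rho M_*(X)=\sum_{|\mathbf b|\le a}\frac{\pi_{a-|\mathbf b|}}{\pi_a}\,3^{-|\mathbf b|}\,\sigma_{\mathbf b}\rho\,\sigma_{\mathbf b}\ \ge\ \rho,
$$
because all terms are positive and the term $\mathbf b=0$ is $\rho$.

\emph{Norm.} For $|\theta|=1$ we have $|1-q\theta|^2=(1-q)^2+q|1-\theta|^2=q(4+|1-\theta|^2)$. Together with \eqref{eq.family}, this shows that $\|g(\theta)M_\theta(x)\|_2=2^u$ on the whole unit circle. Cauchy's formula gives $\|M_*(x)\|_2\le2^u/\pi_a\le4\sqrt u\,2^u$.

\emph{Mass.} The trace of the mean is $\pi_a^{-1}[\theta^a]\,g(\theta)(1+\theta)^u$. This series has non-negative coefficients, so evaluating it at $\theta=1/5$ bounds the trace by
$$
4\sqrt u\,\Big(5^{0.208}\cdot\frac{1-q}{1-q/5}\cdot\frac65\Big)^u\le4\sqrt u\,(1.398\cdot0.858\cdot1.2)^u\le4\sqrt u\,(1.44)^u .
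$$
\qed

\subsection{Proof of Lemma \ref{lem.entropy}}\label{app.entropy}

Let $A_i$ denote ion $i$, and $Y_i$ the classical register holding its record when it is measured with a uniformly random setting. For a set $U$, consider the state of $A_UY_{U^c}$ obtained from $\tau$ by measuring the ions outside $U$. Then $H_U(\tau)=S(A_U|Y_{U^c})$. Define
$$
\delta(U)=|U|+|U^c|\log_26-S(A_UY_{U^c}),\qquad
\gamma(i,U)=1-S(A_i|A_{U\setminus i}Y_{U^c})\quad(i\in U).
$$
For the full set of ions $\delta$ equals $J$. We need four facts.
\begin{enumerate}
\item $|U|-H_U\le\delta(U)$, because $S(Y_{U^c})\le|U^c|\log_26$.
\item $|U|-H_U\le\sum_{i\in U}\gamma(i,U)$, by the chain rule and strong subadditivity.
\item $\gamma(i,U)\le\gamma(i,U')$ for $U\subset U'$, because measuring part of the conditioning system cannot decrease a conditional entropy.
\item $\delta(U)-\delta(U\setminus i)\ge\gamma(i,U)/2$.
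\end{enumerate}
To prove the last one, put $E=A_{U\setminus i}Y_{U^c}$, and let $O^s$ be the outcome of measuring $\sigma_s$ on ion $i$. The uncertainty relation with quantum memory \cite{Berta} states that, for any state of a qubit $A_i$ and a system $E$, and for $s\ne s'$,
$$
S(O^s|E)+S(O^{s'}|E)\ge1+S(A_i|E).
$$
Averaging over the three pairs gives
$$
S(Y_i|E)=\log_23+\frac13\sum_{s=1}^3S(O^s|E)\ge\log_23+\frac{1+S(A_i|E)}2 .
$$
Therefore $\delta(U)-\delta(U\setminus i)=S(Y_i|E)-\log_23-S(A_i|E)\ge\gamma(i,U)/2$.

Let $\delta_j$ and $\gamma_j$ be the averages of $\delta(U)$ and $\gamma(i,U)$ over $|U|=j$ and $i\in U$. Let $\Delta$ be the average of $u-H_U$ over $|U|=u$. The four facts give $\Delta\le\delta_u$, $\Delta\le u\gamma_u$, and $\delta_j-\delta_{j-1}\ge\gamma_j/2\ge\gamma_u/2$ for $j>u$. Hence
$$
J=\delta_k\ge\delta_u+\frac{k-u}2\,\gamma_u\ge\frac{k+u}{2u}\,\Delta .
$$
At least one set $U$ satisfies $u-H_U\le\Delta$. \qed

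\subsection{Proof of Proposition \ref{prop.local}}\label{app.local}

Let $\tau=\Pi/D$ and $J=\log_2(d/D)$, so that $S(\tau)=k-J$. The construction uses a size $u$ and a majorant $M$ on $u$ ions, of mass at most $\Gamma$; both are chosen at the end. Take $U$ from Lemma \ref{lem.entropy}, and put $H=H_U(\tau)$ and $\kappa=2^{3-H}$. Note that $u-H\le J$ always holds.

Write a record as $x=(y,z)$, where $z$ belongs to the ions in $U$, and let $w=3^{-(k-u)}$. All sums below are over $y$ with $p_y=\Tr\tau_y>0$, so that $w\sum_yp_y=1$. Let $Q_y$ be the spectral projection of $\tau_y/p_y$ for the interval $[0,\kappa]$. Define
$$
B=w\sum_yP_y\otimes Q_y,\qquad K_y=p_y^{-1/2}\,\Pi\,(|e_y\rangle\otimes Q_y),\qquad Z(y,z)=K_yM(z)K_y^*,
$$
and $Z(y,z)=0$ if $p_y=0$. Observe that
\begin{equation}\label{eq.K}
K_y^*K_y=D\omega_y,\qquad\text{where}\quad\omega_y:=Q_y\tau_yQ_y/p_y,\quad\|\omega_y\|\le\kappa,\quad\Tr\omega_y\le1 .
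\end{equation}

\emph{Proof of (i).} Clearly $0\le B\le\one$. Draw $y$ with probability $wp_y$. Then draw an eigenvector of $\tau_y/p_y$ with probability equal to its eigenvalue, and write that eigenvalue as $2^{-\zeta}$. We have $\E\zeta=H$ and
$$
b:=\Tr(\tau B)=\mathbb P(\zeta\ge H-3).
$$
If $H\le3$ then $b=1$. Otherwise we use the pointwise bound
$$
\zeta\le(H-3)+u\,I(\zeta\ge H-3)+(\zeta-u)_+ .
$$
Each conditional state has $2^u$ eigenvalues, so $\mathbb P(\zeta>u+t)\le2^{-t}$ and $\E(\zeta-u)_+\le2$. Taking expectations gives $3\le ub+2$, that is, $b\ge1/u\ge1/k$.

\emph{Proof of (ii).} Under $\mathbb P_\rho$, the record $y$ has probability $w\Tr\rho_y$. Given $y$, the record $z$ is distributed as a record of the state $\rho_y/\Tr\rho_y$. Since $M$ is a majorant,
$$
\E_\rho Z\ge w\sum_yK_y\rho_yK_y^*=w\sum_yp_y^{-1}\,\Pi(P_y\otimes Q_y)\,\rho\,(P_y\otimes Q_y)\Pi .
$$
For a vector $\psi$ in the range of $\Pi$, the triangle and Cauchy--Schwarz inequalities then give
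$$
\|\rho^{1/2}B\psi\|^2\le\Big(w\sum_yp_y\Big)\Big(w\sum_yp_y^{-1}\|\rho^{1/2}(P_y\otimes Q_y)\psi\|^2\Big)\le\langle\psi|\E_\rho Z|\psi\rangle .
$$

\emph{Proof of (iii) and (iv).} By \eqref{eq.K}, and because the conditional mean of $M(z)$ given $y$ is positive with trace at most $\Gamma$,
\begin{equation}\label{eq.general}
\Tr\E_\rho Z\le D\kappa\Gamma,\qquad\|Z\|\le D\kappa\|M(z)\|,\qquad\|Z\|_2\le D\kappa\|M(z)\|_2 .
\end{equation}
Moreover $\Tr Z^2=D^2\Tr(\omega_yM(z)\omega_yM(z))$. When $M=L$, we apply Proposition \ref{prop.ls} conditionally on $y$, and use $\Gamma=1$ and $\|L\|=2^u$ in \eqref{eq.general}. This gives
\begin{equation}\label{eq.Lcase}
\Tr\E_\rho Z\le8\cdot2^{-H}D,\qquad\|Z\|\le8D2^{u-H}\le8d,\qquad\E_\rho\Tr Z^2\le(7/4)^uD^2 .
\end{equation}
Thus for $M=L$ it suffices to check that $2^{-H}\le\nu_0$ and $(7/4)^uD\le2V$. We distinguish three cases.

\smallskip
\emph{Case 1: regime (B).} Here $D\ge D_0=(8/7)^{k-\ell}2^\ell\ge2^\ell$, so $J+\ell\le k$. Take $M=L$ and $u=\max\{1,\lceil J+\ell\rceil\}$. Then $H\ge u-J\ge\ell$, and
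$$
(7/4)^uD\le2\,(7/4)^{J+\ell}\,2^{-J}d\le2V .
$$

\emph{Case 2: regime (A) and $J>k/9$.} Here $D\ge(8/7)^k\ge d^{1/6}$, so $j:=J/k\le5/6$. Take $M=L$ and $u=\lceil6J/5\rceil\le k$. Since $(7/4)^{6/5}<2$, we have $(7/4)^uD\le2\cdot2^JD=2V$. By Lemma \ref{lem.entropy} and $u\ge6J/5$,
$$
H\ge u\Big(1-\frac{2J}{k+u}\Big)\ge k\,\frac{6j(5-4j)}{5(5+6j)}\ge\frac k{10}.
$$
The last step is equivalent to $48j^2-54j+5\le0$. This holds at $j=1/9$ and at $j=5/6$, and therefore in between. Hence $2^{-H}\le d^{-1/10}\le\nu_0$.

\smallskip
\emph{Case 3: regime (A) and $J\le k/9$.} Take $M=M_*$ and $u=\lfloor k/3\rfloor$. Lemma \ref{lem.entropy} gives $u-H\le J/2$, so $\kappa\le8\cdot2^{J/2-u}$. By \eqref{eq.general} and Proposition \ref{prop.filter},
$$
\|Z\|_2^2\le1024\,u\,2^JD^2\le400\,k\,dD=vD
$$
for every record. Since $D\le v$, this implies both parts of (iv). Finally,
$$
\frac1D\Tr\E_\rho Z\le32\sqrt u\;2^{k/18}(0.72)^u\le30\sqrt k\,\big(2^{1/18}(0.72)^{1/3}\big)^k\le30\sqrt k\,\nu_0,
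$$
because $2^{1/18}(0.72)^{1/3}<0.932<2^{-1/10}$. \qed

\subsection{Proof of Lemma \ref{lem.conc}}\label{app.conc}

The argument is a standard use of the matrix Laplace transform; compare \cite{Minsker}. Put $t=\eta/v$ and $Y_i=-tZ_i-t^2Z_i^2$. Since $e^{-a-a^2}\le1-a$ for $|a|\le1/2$, we have $\E e^{Y_i}\le\one-tA\le e^{-tA}$. The logarithm is operator monotone, so $\log\E e^{Y_i}\le-tA$.

Lieb's concavity theorem implies that $\E\Tr e^{H+Y}\le\Tr\exp(H+\log\E e^Y)$ for a fixed Hermitian $H$ and a random Hermitian $Y$ \cite[Corollary 3.3]{Tropp}. Applying this $m$ times gives
$$
\E\Tr\exp\Big(mtA+\sum_iY_i\Big)\le D .
$$
By Markov's inequality, $mtA+\sum_iY_i\le mt\eta\one$ outside an event of probability $De^{-mt\eta}$. This is the inequality $A\le\widehat A$.

For the trace, let $\zeta_i=\Tr(Z_i+tZ_i^2)/D$. Then $|\zeta_i|\le\frac32\|Z_i\|_1/D$, so $|t\zeta_i|\le1$ and $\E\zeta_i^2\le\frac94v$. Also $\E\zeta_i\le\Tr A/D+\eta$. Using $e^a\le1+a+a^2$ for $|a|\le1$, we get
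$$
\E e^{t\zeta_i}\le\exp\Big(t\Big(\frac{\Tr A}D+\frac{13}4\eta\Big)\Big).
$$
Outside an event of probability $e^{-mt\eta}$, the average of the $\zeta_i$ is therefore at most $\Tr A/D+\frac{17}4\eta$, and then $\Tr\widehat A\le\Tr A+6\eta D$. \qed

\subsection{Proof of Corollary \ref{cor.rank}}\label{app.cor}

For any state $\widehat\rho$, the matrix $\rho-\widehat\rho$ is traceless, so its trace norm is twice the sum of its positive eigenvalues. Since $\rho-\widehat\rho\le\rho$, its $j$-th eigenvalue is at most $\lambda_j$. Applying Cauchy--Schwarz to the first $r$ eigenvalues gives
\begin{equation}\label{eq.trace}
\|\widehat\rho-\rho\|_1\le2\sqrt r\,\|\widehat\rho-\rho\|_2+2\sum_{j>r}\lambda_j .
\end{equation}
The first claim now follows from Theorem \ref{th.main}(a).

Let $\rank\rho\le r$ and $\rho'=\widehat\Pi\rho\widehat\Pi$. By Theorem \ref{th.subspace}, $d_B(\rho,\rho')^2\le\|(\one-\widehat\Pi)\rho^{1/2}\|_2^2\le r\nu$. The matrix $\widehat\rho^{(thr)}-\rho'$ has rank at most $2r$ and norm at most $2\nu$. By the Powers--St{\o}rmer inequality $\|\alpha^{1/2}-\beta^{1/2}\|_2^2\le\|\alpha-\beta\|_1$, we get $d_B(\widehat\rho^{(thr)},\rho')^2\le4r\nu$. The triangle inequality completes the proof. \qed

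\begin{thebibliography}{99}

\bibitem{Haah} J. Haah, A. W. Harrow, Z. Ji, X. Wu and N. Yu, Sample-optimal tomography of quantum states, \emph{IEEE Trans. Inf. Theory} \textbf{63}, 5628 (2017).

\bibitem{OW} R. O'Donnell and J. Wright, Efficient quantum tomography, \emph{Proc. STOC} (2016); arXiv:1508.01907.

\bibitem{GKKT} M. Gu\c{t}\u{a}, J. Kahn, R. Kueng and J. A. Tropp, Fast state tomography with optimal error bounds, \emph{J. Phys. A} \textbf{53}, 204001 (2020).

\bibitem{NZ} A. Nayak and X. Zhou, Optimal low-rank quantum state tomography with bounded-sample joint measurements, arXiv:2609.10514.

\bibitem{Haffner} H. H\"affner et al., Scalable multiparticle entanglement of trapped ions, \emph{Nature} \textbf{438}, 643 (2005).

\bibitem{BGK} C. Butucea, M. Gu\c{t}\u{a} and T. Kypraios, Spectral thresholding quantum tomography for low rank states, \emph{New J. Phys.} \textbf{17}, 113050 (2015); arXiv:1504.08295.

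\bibitem{Alquier} P. Alquier, C. Butucea, M. Hebiri, K. Meziani and T. Morimae, Rank-penalized estimation of a quantum system, \emph{Phys. Rev. A} \textbf{88}, 032113 (2013).

\bibitem{Yu} N. Yu, Sample efficient tomography via Pauli measurements, arXiv:2009.04610.

\bibitem{ADLY} J. Acharya, A. Dharmavarapu, Y. Liu and N. Yu, Pauli measurements are near-optimal for single-qubit tomography, arXiv:2507.22001.

\bibitem{Grewal} S. Grewal, M. Gupta, W. He, A. Sen and M. Singhal, Nearly time-optimal pure state tomography with Pauli measurements, arXiv:2601.04444.

\bibitem{ChoKim} G. Cho and D. Kim, Sample-optimal single-copy quantum state tomography with shallow-depth measurements, arXiv:2509.12703.

\bibitem{Zhao} H. Zhao, Minimax quantum state tomography with periodic Clifford measurements, arXiv:2610.00210.

\bibitem{Hayashi} M. Hayashi, Optimal sequence of quantum measurements in the sense of Stein's lemma in quantum hypothesis testing, \emph{J. Phys. A} \textbf{35}, 10759 (2002).

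\bibitem{SL} P. Shor and R. Laflamme, Quantum analog of the MacWilliams identities for classical coding theory, \emph{Phys. Rev. Lett.} \textbf{78}, 1600 (1997).

\bibitem{Berta} M. Berta, M. Christandl, R. Colbeck, J. M. Renes and R. Renner, The uncertainty principle in the presence of quantum memory, \emph{Nature Phys.} \textbf{6}, 659 (2010).

\bibitem{TRW} K. Tsuda, G. R\"atsch and M. K. Warmuth, Matrix exponentiated gradient updates for on-line learning and Bregman projection, \emph{J. Mach. Learn. Res.} \textbf{6}, 995 (2005).

\bibitem{AK} S. Arora and S. Kale, A combinatorial, primal-dual approach to semidefinite programs, \emph{J. ACM} \textbf{63}, 12 (2016).

\bibitem{HKP} H.-Y. Huang, R. Kueng and J. Preskill, Predicting many properties of a quantum system from very few measurements, \emph{Nature Phys.} \textbf{16}, 1050 (2020).

\bibitem{Tropp} J. A. Tropp, User-friendly tail bounds for sums of random matrices, \emph{Found. Comput. Math.} \textbf{12}, 389 (2012).

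\bibitem{LN} A. Lowe and A. Nayak, Lower bounds for learning quantum states with single-copy measurements, arXiv:2207.14438.

\bibitem{Minsker} S. Minsker, Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries, \emph{Ann. Statist.} \textbf{46}, 2871 (2018).

\end{thebibliography}

\end{document}
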